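# A short proof of the stationary equations for Markov-modulated Brownian motion with two modulated barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Brownian motion reflected at two barriers, where a finite irreducible Markov chain determines the drift, the variance and both barriers. D'Auria and Kella characterized its stationary distribution as the unique solution of a boundary value problem. We give a short proof of their theorem. Itô's formula shows that every stationary distribution solves the problem, and one integration by parts shows that the problem has at most one solution. Zero asymptotic drift is allowed. So are states without diffusion, for which the boundary conditions must allow for atoms at the barriers. We exclude only the case where all drifts and variances vanish and the barrier intervals share an interior point, and there the theorem is false.

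*Keywords:* Markov modulation, two-sided reflection, stationary distribution, energy method

## 1. Introduction

A buffer with noisy net input is commonly described by a Brownian motion reflected at two levels. If the input depends on a random environment, one obtains the second-order fluid models of [1, 9, 11]. For two fixed barriers the stationary distribution has been found by Wiener–Hopf factorization [11], by Jordan chains [4], by time reversal [8] and by fluid approximation [10].

D'Auria and Kella [5] let the environment move the barriers as well. Their main result, Theorem 1 of [5], identifies the stationary distribution with the unique solution of a system of differential equations. (All references to [5] are to the arXiv version.) We know of no other proof for modulated barriers.

Their argument goes from the equations to the process. They obtain a unique stationary distribution by regeneration, check that a solution of the system annihilates the generator, and then construct a solution. The construction uses Jordan pairs of matrix polynomials and an extension of the first passage theory of [4]. It ends with the inversion of a block matrix by Schur complements and the Levy–Desplanques theorem. The case of zero asymptotic drift is set aside.

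In this paper we go from the process to the equations. A stationary distribution exists by compactness, and Itô's formula shows that it solves the system. So no solution has to be constructed or shown to be positive. It remains to prove that the system has at most one solution, and this follows by writing zero as a sum of squares. Uniqueness of the stationary distribution, and invertibility of the linear system used to compute it, become consequences. No regeneration, first passage theory or spectral analysis is needed.

The tools are classical. Identity (2) below is a form of the basic adjoint relationship [7], and it also underlies [5]. We extract the equations from it by the argument of du Bois-Reymond's lemma. The contraction estimate in Section 3 is Tanaka's [12]. The uniqueness proof is the energy method, familiar from linear transport theory [2], combined with the usual formula for the Dirichlet form of a finite Markov chain (see, e.g., [6]). Our contribution is to observe that these tools give the whole theorem.

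Section 2 describes the model. Section 3 contains the theorem and its proof, and then deduces the computational scheme. Section 4 illustrates the result with a two-state queue with zero drift.

## 2. Model

Let $J$ be a right-continuous irreducible Markov chain on $E=\{1,\dots,N\}$, with rate matrix $Q=(q_{ij})$ and stationary distribution $(\pi_i)$. Let $W$ be an independent standard Brownian motion. Each state $i$ has a drift $\mu_i\in\mathbb R$, a diffusion coefficient $\sigma_i\ge0$ and finite barriers $a_i\le b_i$. As in [5], put
$$E^+=\{i:\sigma_i>0\text{ or }\mu_i>0\},\qquad E^-=\{i:\sigma_i>0\text{ or }\mu_i<0\}.$$

During a sojourn of $J$ in state $i$, the content $Z$ stays in $[a_i,b_i]$ and satisfies
$$dZ(t)=\sigma_i\,dW(t)+\mu_i\,dt+dL(t)-dU(t).\tag{1}$$
Within the sojourn, $L$ and $U$ are continuous and nondecreasing, and they increase only when $Z=a_i$ and $Z=b_i$, respectively. If $a_i=b_i$, we simply put $Z=a_i$. When $J$ enters $i$ at time $t$, the content is projected on the new interval: $Z(t)=a_i\vee Z(t-)\wedge b_i$. The pair $(Z,J)$ is a Markov process on the compact space $\mathcal E=\bigcup_i[a_i,b_i]\times\{i\}$.

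We describe a stationary distribution by the functions
$$\Pi_i(z)=\mathbb P\big(Z(0)\le z,\ J(0)=i\big),\qquad z\in\mathbb R,$$
where the process is started from that distribution. We need one identity for them.

Fix $i$ with $a_i<b_i$. Let $f\in C^1(\mathbb R)$ be twice continuously differentiable on $[a_i,b_i]$, with $f'=0$ outside $(a_i,b_i)$. Put $I(t)=1_{\{J(t)=i\}}$ and apply Itô's formula on each sojourn in $i$. The terms in $dL$ and $dU$ vanish because $f'(a_i)=f'(b_i)=0$. Projection on $[a_i,b_i]$ does not change the value of $f$. Hence
$$d\big(f(Z)I\big)=I\,\big(\tfrac12\sigma_i^2f''+\mu_if'\big)(Z)\,dt+I\,\sigma_if'(Z)\,dW+f(Z(t-))\,dI .$$
All integrands are bounded, and $I(t)-\int_0^tq_{J(s),i}\,ds$ is a martingale. Integrating over $(0,1]$ and taking expectations under a stationary distribution gives
$$\int_{[a_i,b_i]}\big(\tfrac12\sigma_i^2f''+\mu_if'\big)\,d\Pi_i+\sum_{j\in E}q_{ji}\int_{\mathbb R}f\,d\Pi_j=0.\tag{2}$$

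## 3. Stationary distribution

We first check that a stationary distribution exists. Let $Z$ and $\tilde Z$ be driven by the same $W$ and $J$. Between jumps of $J$,
$$d(Z-\tilde Z)^2=2(Z-\tilde Z)\,(dL-dU-d\tilde L+d\tilde U)\le0,$$
since $L$ increases only when $Z=a_i\le\tilde Z$, and similarly for the other three terms. The projections at the jumps do not increase distances either. Thus $|Z(t)-\tilde Z(t)|\le|Z(0)-\tilde Z(0)|$, so the transition operators preserve continuity. The Krylov–Bogolyubov theorem [3, Section 3.1] now applies: a right-continuous Markov process on a compact metric space, whose transition operators map continuous functions to continuous functions, has a stationary distribution.

The system to be studied is
$$\tfrac12\sigma_i^2\,\Pi_i''(z)-\mu_i\,\Pi_i'(z)+\sum_{j\in E}q_{ji}\,\Pi_j(z)=0,\qquad a_i<z<b_i,\quad i\in E,\tag{3}$$
where terms with a zero coefficient are omitted. The boundary conditions are
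$$\Pi_i(z)=0\ \text{ for }z<a_i,\qquad \Pi_i(z)=\pi_i\ \text{ for }z\ge b_i,\tag{4}$$
and, when $a_i<b_i$,
$$\Pi_i(a_i+)=0\ \text{ if }i\in E^+,\qquad \Pi_i(b_i-)=\pi_i\ \text{ if }i\in E^-.\tag{5}$$

A *solution* is a family of bounded right-continuous functions $\Pi_i:\mathbb R\to\mathbb R$ satisfying (4), (5) and, almost everywhere, (3). For the derivatives to make sense, we require $\Pi_i$ to be absolutely continuous on $(a_i,b_i)$ if $i\in E^+\cup E^-$, and to have an absolutely continuous derivative there if $\sigma_i>0$. Neither positivity nor monotonicity is assumed. Section 3.1 shows that (3) then holds pointwise away from the barrier levels.

**Theorem 1** (D'Auria and Kella). *Assume that*
$$E^+\cup E^-\ne\emptyset\qquad\text{or}\qquad\max_ia_i\ge\min_ib_i.\tag{H}$$
*Then $(Z,J)$ has exactly one stationary distribution, and its functions $(\Pi_i)_{i\in E}$ form the only solution of (3)–(5).*

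**Proof.** Since a stationary distribution exists, the following two steps prove the theorem.

*Step 1: every stationary distribution is a solution.* Its $J$-marginal is $(\pi_i)$, which gives (4). Fix $i$ with $a_i<b_i$, and write $a=a_i$, $b=b_i$ and
$$G(z)=\int_a^z\sum_jq_{ji}\Pi_j(y)\,dy .$$
Given $\psi\in C[a,b]$ with $\int_a^b\psi\,dz=0$, put
$$\varphi(y)=\int_y^b\psi(z)\,dz,\qquad f(x)=\int_a^b\varphi(y)\,1_{\{x\le y\}}\,dy .$$
On $[a,b]$ we have $f'=-\varphi$ and $f''=\psi$. Since $\varphi(a)=\varphi(b)=0$, this $f$ may be used in (2). By Fubini's theorem,
$$\int_{[a,b]}\varphi\,d\Pi_i=\int_a^b\psi\,\Pi_i\,dz,\qquad
\sum_jq_{ji}\int_{\mathbb R}f\,d\Pi_j=\int_a^b\varphi\sum_jq_{ji}\Pi_j\,dy=\int_a^b\psi\,G\,dz .$$
So (2) says that the signed measure $\tfrac12\sigma_i^2\,d\Pi_i-(\mu_i\Pi_i-G)\,dz$ on $[a,b]$ annihilates every continuous function of mean zero. It is therefore a constant multiple of Lebesgue measure. That is, for some $c$,
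$$\tfrac12\sigma_i^2\,d\Pi_i=(c+\mu_i\Pi_i-G)\,dz\qquad\text{on the closed interval }[a,b].\tag{6}$$

Suppose $\sigma_i>0$. By (6), the measure $d\Pi_i$ has a bounded density. Hence it has no atom at $a$ or $b$, which is (5), and $\Pi_i$ is Lipschitz. The density in (6) is then Lipschitz too, and differentiating it gives (3).

Suppose $\sigma_i=0$. By (6) and right-continuity, $\mu_i\Pi_i=G-c$ on $[a,b)$. So $\mu_i\Pi_i$ is Lipschitz there, and differentiating gives (3). To check (5), let $\mu_i>0$. Almost surely $J$ does not jump at time $1$. On $\{J(1)=i\}$ we thus have $Z(1)=(Z(1-\varepsilon)+\mu_i\varepsilon)\wedge b>a$ for all small $\varepsilon>0$, so $d\Pi_i$ has no atom at $a$. In the same way, it has no atom at $b$ if $\mu_i<0$.

*Step 2: there is at most one solution.* Given two solutions $\Pi$ and $\tilde\Pi$, put $u_i=(\Pi_i-\tilde\Pi_i)/\pi_i$. This function is bounded, right-continuous and zero outside $[a_i,b_i)$. Let
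$$e_i=\int_{\mathbb R}u_i\sum_j\pi_jq_{ji}\,u_j\,dz .$$
If $a_i=b_i$, then $e_i=0$. The same holds if $\sigma_i=\mu_i=0$, by (3). For any other state, (3) and an integration by parts give
$$e_i=\pi_i\int_{a_i}^{b_i}u_i\big(\mu_iu_i'-\tfrac12\sigma_i^2u_i''\big)\,dz
=\frac{\pi_i}{2}\Big[\sigma_i^2\int_{a_i}^{b_i}(u_i')^2dz+\mu_i\,u_i(b_i-)^2-\mu_i\,u_i(a_i+)^2\Big]\ge0 .\tag{7}$$
Here we used (5): $u_i$ vanishes at both ends if $\sigma_i>0$, at the left end if $\mu_i>0$, and at the right end if $\mu_i<0$.

On the other hand, all row sums and column sums of the matrix $(\pi_jq_{ji})$ are zero. Expanding the squares therefore shows that
$$\sum_ie_i=-\frac12\sum_{i\ne j}\pi_jq_{ji}\int_{\mathbb R}(u_i-u_j)^2\,dz\le0 .\tag{8}$$
By (7) and (8), every $e_i$ is zero, and $u_i=u_j$ whenever $q_{ji}>0$. By irreducibility all the $u_i$ equal one function $u$, which vanishes outside $[\max_ia_i,\min_ib_i)$.

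If this interval is empty, we are done. Otherwise (H) provides a state $i\in E^+\cup E^-$, and $a_i<b_i$. Then $u'=0$ almost everywhere on $(a_i,b_i)$. If $\sigma_i>0$, this follows from $e_i=0$. If $\sigma_i=0$, it follows from (3), because $\mu_i\neq0$ and $\sum_j\pi_jq_{ji}u=0$. So $u$ is constant on $[a_i,b_i)$, and the constant is zero by (5). Hence $u=0$ everywhere. $\square$

**Remark 1.** Suppose that $\sigma_i>0$ and $a_i<b_i$ for all $i$. Then a solution is continuous on $\mathbb R$, and $\Pi_j(z)=\Pi_j(a_j\vee z\wedge b_j)$. By (3), $\Pi_i\in C^2[a_i,b_i]$, and the equation holds on the closed interval. Thus (3)–(5) is exactly the system printed in [5, Theorem 1], with $\Pi_i(a_i)=0$ and $\Pi_i(b_i)=\pi_i$.

A state without diffusion may carry an atom at a barrier. For example, if $N=1$, $\sigma_1=0$ and $\mu_1<0$, all the mass is at $a_1$. The printed conditions must then be read as (4)–(5), which is how they are used in [5, equations (19)–(21) and Section 4.2].

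**Remark 2.** Condition (H) is necessary. If it fails, then $Z$ never moves when started from a point $z\in[\max_ia_i,\min_ib_i]$, so each such $z$ gives a stationary distribution. By Step 1, which does not use (H), each also gives a solution. The statement in [5] does not mention this exception, although its Section 3.1 assumes $E^+\cup E^-\ne\emptyset$.

### 3.1. Computing the stationary distribution

In [5], solving the system on subintervals and gluing the pieces is part of the proof. We now deduce from Theorem 1 that this procedure works whenever (H) holds.

Let $l_0<\dots<l_K$ be the distinct barrier levels. Put $I_k=[l_{k-1},l_k)$, and let $E_k=\{i:I_k\subset[a_i,b_i)\}$ be the set of states active on $I_k$. Let $r_i=1_{\{i\in E^+\}}+1_{\{i\in E^-\}}$, which is the order of the $i$-th equation in (3).

On $I_k$, the functions $\Pi_j$ with $j\notin E_k$ are constants given by (4). The equations indexed by $S=\{i\in E_k:r_i=0\}$ are algebraic, and they hold on all of $I_k$ by right-continuity. By (H) we have $S\ne E$. The chain therefore leaves $S$ almost surely, so the matrix $(q_{ij})_{i,j\in S}$ is invertible and the functions $\Pi_i$, $i\in S$, can be eliminated.

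What remains is a system $y_k'=B_ky_k+c_k$ with constant coefficients for the vector $y_k=(\Pi_i^{(m)}:i\in E_k,\ 0\le m<r_i)$. Its general solution is
$$y_k(z)=e^{B_k(z-l_{k-1})}v_k+\int_0^{z-l_{k-1}}e^{B_ks}c_k\,ds .\tag{9}$$
In particular, each $\Pi_i$ is smooth on each $I_k$. So (3) holds at every point of $[a_i,b_i)$, with right derivatives at the barrier levels.

**Corollary 2.** *Assume (H). Impose on the pieces (9) the conditions (5), together with the continuity of $\Pi_i^{(m)}$, $0\le m<r_i$, at the barrier levels inside $(a_i,b_i)$. The resulting linear system for $(v_1,\dots,v_K)$ is square and nonsingular, and its solution gives the stationary distribution.*

**Proof.** A state $i$ that is active on $n\ge1$ intervals contributes $r_in$ unknowns, $r_i(n-1)$ continuity conditions and $r_i$ boundary conditions. So the system is square. Its solutions correspond one-to-one to the solutions of (3)–(5), and by Theorem 1 there is exactly one. $\square$

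## 4. A fluid queue with modulated buffer and zero drift

Take $N=2$, $\mu_1=\mu_2=0$, $\sigma_1=\sigma_2=\sigma>0$ and $a_1=a_2=0<b_1<b_2$. This is the case whose formula is omitted in [5, Section 4.1]. Put $\theta_1=\sqrt{2(q_{12}+q_{21})}/\sigma$ and $\theta_2=\sqrt{2q_{21}}/\sigma$, and define $\beta$ by
$$\beta^{-1}=\pi_2+b_1\big[\pi_1\theta_1\coth(\theta_1b_1)+\theta_2\coth(\theta_2(b_2-b_1))\big].$$
For $0\le z\le b_1$, the stationary distribution is given by
$$\frac{\Pi_1(z)}{\pi_1}=(1-\pi_2\beta)\frac z{b_1}+\pi_2\beta\,\frac{\sinh(\theta_1z)}{\sinh(\theta_1b_1)},\qquad
\frac{\Pi_2(z)}{\pi_2}=(1-\pi_2\beta)\frac z{b_1}-\pi_1\beta\,\frac{\sinh(\theta_1z)}{\sinh(\theta_1b_1)}.$$
For $b_1\le z\le b_2$, we have $\Pi_1(z)=\pi_1$ and
$$\frac{\Pi_2(z)}{\pi_2}=1-\beta\,\frac{\sinh(\theta_2(b_2-z))}{\sinh(\theta_2(b_2-b_1))}.$$
Indeed, since $\pi_1q_{12}=\pi_2q_{21}$, these functions satisfy (3) on each subinterval. They are continuous and meet the boundary conditions, and the choice of $\beta$ makes $\Pi_2'$ continuous at $b_1$. Theorem 1 therefore identifies them with the stationary distribution.

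## References

[1] S. Asmussen, Stationary distributions for fluid flow models with or without Brownian noise, *Stochastic Models* 11 (1995) 21–49.

[2] K. M. Case, P. F. Zweifel, *Linear Transport Theory*, Addison-Wesley, 1967.

[3] G. Da Prato, J. Zabczyk, *Ergodicity for Infinite Dimensional Systems*, Cambridge University Press, 1996.

[4] B. D'Auria, J. Ivanovs, O. Kella, M. Mandjes, First passage process of a Markov additive process, with applications to reflection problems, arXiv:1006.2965. See also: Two-sided reflection of Markov-modulated Brownian motion, *Stochastic Models* 28 (2012) 316–332.

[5] B. D'Auria, O. Kella, Two-sided reflected Markov-modulated Brownian motion with applications to fluid queues and dividend payouts, arXiv:1104.4936. Journal version: Markov modulation of a two-sided reflected Brownian motion with application to fluid queues, *Stochastic Process. Appl.* 122 (2012) 1566–1581.

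[6] P. Diaconis, L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Ann. Appl. Probab.* 6 (1996) 695–750.

[7] J. M. Harrison, R. J. Williams, Brownian models of open queueing networks with homogeneous customer populations, *Stochastics* 22 (1987) 77–115.

[8] J. Ivanovs, Markov-modulated Brownian motion with two reflecting barriers, *J. Appl. Probab.* 47 (2010) 1034–1047; arXiv:1003.4107.

[9] R. L. Karandikar, V. G. Kulkarni, Second-order fluid flow models: reflected Brownian motion in a random environment, *Oper. Res.* 43 (1995) 77–88.

[10] G. Latouche, G. T. Nguyen, Fluid approach to two-sided Markov-modulated Brownian motion, arXiv:1403.2522.

[11] L. C. G. Rogers, Fluid models in queueing theory and Wiener–Hopf factorization of Markov chains, *Ann. Appl. Probab.* 4 (1994) 390–413.

[12] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Math. J.* 9 (1979) 163–177.
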